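\documentclass[3p]{elsarticle}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BQ}{\mathbb{Q}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CE}{\mathcal{C}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\seta}{\mathscr{A}}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Subgame-perfect equilibria of the CRRA competitive portfolio game\\
in a non-Markovian financial market}
\author{Claude}
\date{Autonomous unpublished manuscript}

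\begin{abstract}
We consider the $n$-agent portfolio game with CRRA utilities and a geometric-mean benchmark when the agents can react to each other's past trades. All agents trade without constraints in one Brownian market, possibly incomplete, with bounded non-Markovian coefficients and nondegenerate volatility. Trades are inspected at stopping times increasing to the horizon, which may be chosen together with the equilibrium. We assume that the competition weights $\theta_j$ lie in $(0,1)$ and that the Sharpe ratio does not degenerate at the horizon.
We prove that a subgame-perfect equilibrium exists for all risk tolerances $\delta_j$, with no smallness condition. The equilibrium outcome is unique if and only if the numbers $(1-\theta_j)(1-1/\delta_j)$ are all equal and nonpositive. In every other case there is a continuum of outcomes, and each open-loop equilibrium with BMO portfolios and bounded certainty equivalents is strictly Pareto dominated by one of them.
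We also find an explicit threshold involving only the preferences. Below it, the equilibrium payoffs are bounded. Above it, every payoff vector strictly larger than the agents' minimax values is an equilibrium payoff. The latter happens as soon as two agents are more risk tolerant than a logarithmic investor, however weak the competition and however short the horizon. Boundedness exactly at the threshold is left open.
The proofs rest on a folk theorem for exact equilibria and require the solvability of one-dimensional quadratic BSDEs only.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Merton's portfolio problem \cite{Merton} becomes a stochastic differential game when each investor measures her wealth against that of her peers. Lacker and Zariphopoulou \cite{LZ} solved this game in a log-normal market, for utilities with constant absolute risk aversion (CARA) and with constant relative risk aversion (CRRA). Their equilibria are unique among constant strategies. In their discussion of the CARA case they ask whether other equilibria exist, for instance equilibria that depend on the agents' wealths.

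With random market parameters, the game leads to a system of quadratic backward stochastic differential equations (BSDEs); see Espinosa and Touzi \cite{ET}. Frei and dos Reis \cite{FdR} showed that an equilibrium can fail to exist for CARA agents with different constraints. Well-posedness results for such systems commonly assume special structure or weak interaction; see, e.g., \cite{FZ,HSZ}. More is known in complete markets. Tanana \cite{Tanana} proved existence and uniqueness for CRRA agents when the interest rate is zero. Wang, Xu and Zhang \cite{WXZ} allowed a stochastic interest rate. They determined when the CARA game has zero, one or infinitely many equilibria. For the CRRA game they constructed an equilibrium by decoupling the BSDE system, and left its uniqueness open.

The equilibria of \cite{Tanana,WXZ} are open-loop: an agent who deviates assumes that the portfolio processes of her rivals stay fixed. Our starting point is a contrast between the two halves of \cite{WXZ}. The value of a CARA agent does not depend on her rivals' portfolios \cite[Theorem 3.3]{WXZ}, so their choice of portfolio can neither reward nor punish her. The value of a CRRA agent does depend on them. We therefore ask what the equilibria of the CRRA game are when agents can observe each other and make credible threats.

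We study this question in a common Brownian market with bounded random parameters, which need not be hedgeable. Portfolios are unconstrained and the competition weights $\theta_j$ lie in $(0,1)$. Past trades are inspected at stopping times increasing to the horizon. Our existence statements use a suitably chosen, sufficiently frequent inspection schedule, while our uniqueness statements and upper bounds hold for every schedule. Assuming that the Sharpe ratio does not degenerate at the horizon, we obtain the following results (Theorems \ref{main} and \ref{pareto}).

First, a subgame-perfect equilibrium exists for all risk tolerances $\delta_j$. Neither completeness nor weak interaction is needed.

Second, the equilibrium outcome is unique if and only if the numbers $(1-\theta_j)(1-1/\delta_j)$ are all equal and nonpositive. In every other case there is a continuum of outcomes, and, in the market of \cite{WXZ}, some of them are strictly better for every agent than the equilibrium found there.

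Third, an explicit inequality between the preference parameters decides, outside the case of equality, whether the equilibrium payoffs are bounded. Above this threshold, every payoff vector that strictly exceeds the minimax values is attained. For identical agents the transition is abrupt. If $\delta\le1$, there is one outcome. If $\delta>1$, there are equilibria in which all agents have arbitrarily large expected utility, for every $\theta\in(0,1)$ and every horizon.

The main tool is a folk theorem (Theorem \ref{folk}), which borrows several ideas from game theory. Agent-specific punishments that consist of a minimax phase followed by a phase favourable to the punishers come from Fudenberg and Maskin \cite{FM} and Abreu \cite{Abreu}. Cooperation over infinitely many shrinking periods goes back to Bernheim and Dasgupta \cite{BD}. Moving promised payoffs along tangent hyperplanes is an idea of \cite{FLM} and, in continuous time, of Sannikov \cite{Sannikov}. For stochastic differential games, Buckdahn, Cardaliaguet and Rainer \cite{BCR} characterized limits of $\eps$-Nash payoffs by dynamic individual rationality, and Qiao and Zhang \cite{QZ} described such limits for games with drift control. These two works assume bounded data. Here the equilibria are exact and subgame perfect, and the unbounded controls are responsible for the threshold. Inefficiency in a relative-performance game with partial information is studied in \cite{Ineff}.

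Two features of the portfolio game make a classification possible. The minimax value of each agent is the value of a single Merton problem, and she can secure it by imitating the average portfolio. Moreover, an agent can transfer utility to her rivals without withdrawing money, by taking a gamble which they hedge.

Section \ref{PF} formulates the game and states the main theorem. Section \ref{FT} proves the folk theorem. Section \ref{CL} derives the classification and compares it with open-loop equilibria. Section \ref{CR} contains concluding remarks, and a steering lemma is proved in the appendix.

\subsection*{Notation}

Fix $T>0$ and a complete probability space $(\Omega,\CF,\BP)$ carrying a $d$-dimensional Brownian motion $W$, with augmented filtration $\{\CF_t\}_{0\le t\le T}$. All processes are progressively measurable, and integrands are identified when they agree $\mathrm{d}t\otimes\mathrm{d}\BP$-a.e. We write $\BE_\tau$ for the conditional expectation given $\CF_\tau$, and $\one=(1,\dots,1)$. The letters $c,C$ denote positive constants which may change between formulas. For $e=(e_1,\dots,e_n)$ with entries in $\BR$ or $\BR^d$, a bar denotes the average over the agents, as in $\bar e=\frac1n\sum_k e_k$ and $\overline{|e|^2}=\frac1n\sum_k|e_k|^2$.

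We write $b\in\BMO$ if $\BE_\tau\int_\tau^T|b|^2\dd t\le C$ for all stopping times $\tau\le T$. In this case the stochastic exponential of $\int b\cdot\mathrm{d}W$ is a uniformly integrable martingale, and we say that the probability measure it defines has \emph{kernel} $b$. The class $\BMO$ is the same under this measure as under $\BP$; see \cite{Kazamaki}. Martingale representation holds under this measure with respect to $W-\int b\dd t$.

For $p\in\BR$ and $\BQ\sim\BP$, the conditional certainty equivalent of an extended real random variable $\xi$ is
\[
\CE^{p,\BQ}_\tau[\xi]=\frac1p\log\BE^{\BQ}_\tau\big[e^{p\xi}\big]\quad(p\ne0),\qquad
\CE^{0,\BQ}_\tau[\xi]=\BE^\BQ_\tau[\xi].
\]
The last expression is $-\infty$ wherever $\BE^\BQ_\tau[\xi^-]=\infty$. By Jensen's inequality, $\CE^{p,\BQ}_\tau\le\CE^{0,\BQ}_\tau$ for $p\le0$.

\section{Problem formulation}\label{PF}

We first describe the market and the preferences, then define strategies and equilibria, and finally state the main theorem.

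\subsection{The market and the agents' preferences}

The market consists of a bank account with interest rate $r$ and $d_0$ stocks, $1\le d_0\le d$, with return vector $\mu\dd t+\sigma\dd W$. The processes $r,\mu,\sigma$ are bounded and $\sigma\sigma^\top\ge cI$. The market of \cite{WXZ} is the case $d_0=d=1$. Let $K(t)\subset\BR^d$ be the range of $\sigma(t)^\top$, let $\Pi(t)$ be the orthogonal projection onto $K(t)$, and let $\iota(t)\in K(t)$ be the first row of $\sigma(t)$ normalized to length one. The Sharpe ratio $\rho=\sigma^\top(\sigma\sigma^\top)^{-1}(\mu-r\one)$ is bounded and $K$-valued. Where stated, we assume
\begin{equation}\label{N}
\liminf_{h\downarrow0}\frac1h\int_{T-h}^T|\rho(t)|^2\dd t>0\quad\text{a.s.}\tag{N}
\end{equation}
This holds, for example, if $\rho$ is continuous at $T$ and $\rho(T)\ne0$ a.s.

We describe a \emph{portfolio} by its volatility, that is, by $\sigma^\top$ times the vector of proportions invested in the stocks. The set $\seta$ of portfolios consists of all $K$-valued processes that are a.s.\ square integrable on $[0,t]$ for every $t<T$. There are $n\ge2$ agents, and an element $\pi=(\pi_1,\dots,\pi_n)$ of $\seta^n$ is called a \emph{profile}. The logarithm $x_j$ of the self-financing wealth $X_j$ of agent $j$ satisfies
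\begin{equation}\label{wealth}
\mathrm{d}x_j=\big(r+\rho\cdot\pi_j-\tfrac12|\pi_j|^2\big)\dd t+\pi_j\cdot\mathrm{d}W .
\end{equation}

Agent $j$ has risk tolerance $\delta_j>0$ and competition weight $\theta_j\in(0,1)$. We number the agents so that $\delta_1\ge\delta_2\ge\dots\ge\delta_n$, and put
\[
p_j=1-\frac1{\delta_j}<1,\qquad q_j=(1-\theta_j)p_j<1,\qquad y_j=x_j-\theta_j\bar x .
\]
Thus $e^{y_j}=X_j(X_1\cdots X_n)^{-\theta_j/n}$. We set $y_j(T)=\liminf_{t\uparrow T}y_j(t)$; this is a limit for every profile prescribed in our constructions. As in \cite{LZ,WXZ}, agent $j$ maximizes the expectation of $e^{p_jy_j(T)}/p_j$, or of $y_j(T)$ if $p_j=0$. At a stopping time $\tau<T$ we express this criterion as the certainty equivalent
\[
J_j(\tau;\pi)=\CE_\tau^{p_j,\BP}\big[y_j(T)-y_j(\tau)\big].
\]
It does not depend on the initial wealths, so we take $x_j(0)=0$.

\subsection{Closed-loop strategies and subgame-perfect equilibria}

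All agents observe $W$ continuously, and they see each other's past portfolios at inspection dates. Since $\pi_j=\mathrm{d}\langle x_j,W\rangle/\mathrm{d}t$, this is the same as seeing past wealth.

\begin{definition}\label{strategy}
A \emph{schedule} is a sequence of stopping times $0=\tau_0<\tau_1<\dots<T$ with $\tau_m\to T$. The interval $(\tau_m,\tau_{m+1}]$ is \emph{stage} $m$. A \emph{strategy} of agent $j$ for this schedule is a map $\alpha_j:\seta^n\to\seta$ with the following property. For every $m$ and $F\in\CF_{\tau_m}$, if $u=u'$ on $[0,\tau_m]$ on the event $F$, then $\alpha_j(u)=\alpha_j(u')$ on $[0,\tau_{m+1}]$ on the event $F$.
\end{definition}

Fix strategies $\alpha=(\alpha_1,\dots,\alpha_n)$, an index $m$ and a history $u\in\seta^n$. By induction over the stages, there is a unique $\pi\in\seta^n$ with $\pi=u$ on $[0,\tau_m]$ and $\pi=\alpha(\pi)$ on $(\tau_m,T)$. We denote it by $\alpha^{m,u}$. In the same way there is a unique profile $\alpha^{m,u}[j,\pi']$ in which, after $\tau_m$, agent $j$ uses a given $\pi'\in\seta$ while the others follow their strategies.

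\begin{definition}
The strategies $\alpha$ form a \emph{subgame-perfect equilibrium} if, for all $m$, $u$, $j$ and $\pi'$, the value $J_j(\tau_m;\alpha^{m,u})$ is a.s.\ finite and
\[
J_j\big(\tau_m;\alpha^{m,u}[j,\pi']\big)\le J_j(\tau_m;\alpha^{m,u})\quad\text{a.s.}
\]
An \emph{equilibrium outcome} is the profile generated from time $0$ by a subgame-perfect equilibrium for some schedule.
\end{definition}

A deviation to another strategy generates some portfolio $\pi'$, so such deviations are covered.

\subsection{Security levels and the main theorem}

For each $j$, consider the one-dimensional quadratic BSDE
\begin{equation}\label{merton}
\mathrm{d}Y_j=-f_j(t,Z_j)\dd t+Z_j\cdot\mathrm{d}W,\quad Y_j(T)=0,\qquad
f_j(t,z)=r+\frac{|\rho+q_j\Pi z|^2}{2(1-q_j)}+\frac{q_j}2|z|^2 .
\end{equation}
It has a unique solution with $Y_j$ bounded and $Z_j\in\BMO$; see \cite{Kob,HIM}. We can write $f_j(t,Z_j)=f_j(t,0)+\beta\cdot Z_j$ with $\beta\in\BMO$, so a change of measure gives
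\begin{equation}\label{Ybound}
|Y_j(t)|\le C(T-t).
\end{equation}
This is the BSDE of Merton's problem with power $q_j$. We define the \emph{Merton portfolio}, the \emph{security level} and the \emph{surplus} of agent $j$ by
\[
\pi_j^\circ=\frac{\rho+q_j\Pi Z_j}{1-q_j},\qquad S_j=(1-\theta_j)Y_j,\qquad D_j(\tau;\pi)=J_j(\tau;\pi)-S_j(\tau).
\]
We show in Section \ref{FT} that $S_j$ is her minimax value. The set of equilibrium surpluses is
\[
\CV=\big\{(D_1(0;\pi),\dots,D_n(0;\pi)):\ \pi\text{ is an equilibrium outcome}\big\}.
\]

\begin{definition}
The preferences are \emph{subcritical} if $\delta_1\le1$, or if $\delta_1>1>\delta_2$ and
\begin{equation}\label{threshold}
(\delta_1-1)\sum_{k=2}^n\frac{\delta_k}{1-\delta_k}<\delta_1+\chi,\qquad\text{where }\chi=\frac{n(1-\bar\theta)}{\theta_1}.
\end{equation}
They are \emph{supercritical} if $\delta_1>1$ and $\delta_2\ge1$, or if $\delta_1>1>\delta_2$ and \eqref{threshold} holds with $>$ in place of $<$.
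\end{definition}

\begin{theorem}[Classification of subgame-perfect equilibria]\label{main}
In the above market, let $n\ge2$, $\delta_j>0$ and $\theta_j\in(0,1)$, and assume \eqref{N}.
\begin{enumerate}[(i)]
\item An equilibrium outcome exists, and $\CV\subset[0,\infty)^n$.
\item The equilibrium outcome is unique if and only if
\begin{equation}\label{U}
q_1=q_2=\dots=q_n\le0 .
\end{equation}
In that case all agents hold their common Merton portfolio. Otherwise there is $c>0$ such that the projection of $\CV$ on each coordinate contains $(0,c)$.
\item If the preferences are subcritical, then $\CV$ is bounded. If they are supercritical, then $\CV\supset(0,\infty)^n$.
\end{enumerate}
Part (iii) and the sufficiency of \eqref{U} hold without \eqref{N}.
\end{theorem}

\section{A folk theorem}\label{FT}

In this section we show that equilibrium outcomes have nonnegative surplus at all times. Conversely, a sufficiently integrable profile whose surplus is positive before $T$ is an equilibrium outcome. Condition \eqref{N} is not used.

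We first centre the problem of agent $j$ at her Merton portfolio. Let $x_j^\circ$ be the log-wealth of $\pi_j^\circ$, started at $0$. Let $\BQ_j$ be the measure with kernel $b_j=q_j(\pi_j^\circ+Z_j)$, with expectation $\BE^j$ and Brownian motion $W^j=W-\int b_j\dd t$. Note that $\Pi b_j=\pi_j^\circ-\rho$. With $e_k=\pi_k-\pi_j^\circ$, equations \eqref{wealth} and \eqref{merton} give
\begin{align}
\mathrm{d}(x_j^\circ+Y_j)&=-\tfrac{q_j}2|\pi_j^\circ+Z_j|^2\dd t+(\pi_j^\circ+Z_j)\cdot\mathrm{d}W,\label{dens}\\
\mathrm{d}(x_k-x_j^\circ)&=-\tfrac12|e_k|^2\dd t+e_k\cdot\mathrm{d}W^j.\label{ratio}
\end{align}
In particular $e^{x_k-x_j^\circ}$ is a positive local $\BQ_j$-martingale on $[0,T)$. Put $\eta_j=y_j-(1-\theta_j)x_j^\circ$ and $\CE^j=\CE^{p_j,\BQ_j}$. By \eqref{dens} and Bayes' formula,
\begin{equation}\label{surplus}
D_j(\tau;\pi)=\CE^j_\tau\big[\eta_j(T)-\eta_j(\tau)\big],
\end{equation}
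and by \eqref{ratio},
\begin{equation}\label{eta}
\mathrm{d}\eta_j=\Big(-\tfrac12|e_j|^2+\tfrac{\theta_j}2\overline{|e|^2}\Big)\dd t+(e_j-\theta_j\bar e)\cdot\mathrm{d}W^j .
\end{equation}
This leads to the quadratic forms
\[
g_j(e,z)=-\tfrac12|e_j|^2+\tfrac{\theta_j}2\overline{|e|^2}+\tfrac{p_j}2|e_j-\theta_j\bar e+z|^2,
\]
where the $e_k$ and $z$ are all scalars or all vectors. We write $g_j^\circ(\pi,z)=g_j\big((\pi_k-\pi_j^\circ)_{k\le n},z\big)$. If all agents hold the same portfolio $\bar\pi$, then
\begin{equation}\label{common}
g_j^\circ(\pi,0)=-\tfrac12(1-\theta_j)(1-q_j)|\bar\pi-\pi_j^\circ|^2 .
\end{equation}

\begin{lemma}\label{compare}
Let $\pi\in\BMO$ be a profile and let $\tau'\le\tau''\le T$ be stopping times. Let $V$ be a bounded continuous process on $[\tau',\tau'')$ with
\[
\mathrm{d}V=-\big[g_j^\circ(\pi,z)-\gamma\big]\dd t+z\cdot\mathrm{d}W^j,\qquad|\gamma|^{1/2}\in\BMO .
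\]
Then $z$, extended by zero, is in $\BMO$, and $V$ extends continuously to $\tau''$. There is a measure $\widetilde\BQ$ with a $\BMO$ kernel such that, for all stopping times $\tau\in[\tau',\tau'']$,
\[
\CE^j_\tau\big[\eta_j(\tau'')-\eta_j(\tau)+V(\tau'')\big]=V(\tau)+\CE_\tau^{p_j,\widetilde\BQ}\Big[\int_\tau^{\tau''}\gamma\dd t\Big].
\]
\end{lemma}

\begin{proof}
The drift of $V$ is bounded in absolute value by $C|z|^2+h^2$ with $h\in\BMO$. For $\lambda=2C+2$, the drift of the bounded process $e^{\lambda V}$ is at least $\lambda e^{\lambda V}(|z|^2-h^2)$. Localizing and taking conditional expectations gives $z\in\BMO$, and then $V$ has a limit at $\tau''$. With $\xi=e_j-\theta_j\bar e+z$, equation \eqref{eta} yields
\[
\mathrm{d}(\eta_j+V)=\big(\gamma-\tfrac{p_j}2|\xi|^2\big)\dd t+\xi\cdot\mathrm{d}W^j .
\]
The identity follows by taking for $\widetilde\BQ$ the measure with kernel $b_j+p_j\xi1_{[\tau',\tau'')}$.
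\end{proof}

\begin{definition}
A profile $\pi$ is \emph{regular} if $\pi\in\BMO$ and all the processes $D_j(\cdot\,;\pi)$ are bounded. A regular profile is \emph{strictly rational} if, almost surely, $D_j(t;\pi)>0$ for all $t<T$ and all $j$.
\end{definition}

Here we use the continuous version of $D_j$. Indeed, for a regular profile $e^{p_j(\eta_j+D_j)}$, or $\eta_j+D_j$ if $p_j=0$, is a $\BQ_j$-martingale. By martingale representation,
\begin{equation}\label{Dbsde}
\mathrm{d}D_j=-g_j^\circ(\pi,z_j)\dd t+z_j\cdot\mathrm{d}W^j,\qquad D_j(T)=0,
\end{equation}
and $z_j\in\BMO$ by Lemma \ref{compare}. Conversely, if $\pi\in\BMO$, then by the same lemma a bounded solution of \eqref{Dbsde} is the surplus of $\pi$.

The next lemma bounds what an agent can obtain with an arbitrary portfolio.

\begin{lemma}\label{gain}
There is $C_0\ge1$, depending only on the preferences, with the following property. Let $\pi\in\seta^n$, let $\tau\le\tau'\le T$ be stopping times with $\tau<T$, and put $I=\sum_{k\ne j}\int_\tau^{\tau'}|\pi_k-\pi_j^\circ|^2\dd t$.
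\begin{enumerate}[(i)]
\item If $I\le\eps$ for a bounded $\CF_\tau$-measurable $\eps$, then $\CE^j_\tau[\eta_j(\tau')-\eta_j(\tau)]\le C_0\eps$.
\item If $p_j\le0$ and $\BE^j[I]<\infty$, then $\CE^j_\tau[\eta_j(\tau')-\eta_j(\tau)]\le\BE^j_\tau[I]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a=1-\theta_j/n$. By \eqref{ratio},
\[
\eta_j(\tau')-\eta_j(\tau)=a\log N+\zeta,\qquad
\zeta=\frac{\theta_j}{2n}I-\frac{\theta_j}n\sum_{k\ne j}\int_\tau^{\tau'}e_k\cdot\mathrm{d}W^j,
\]
where $N\ge0$ and $\BE^j_\tau[N]\le1$. The martingale part of $\zeta$ has quadratic variation at most $I$. If $p_j\le0$, Jensen's inequality bounds the certainty equivalent by $\BE^j_\tau[\zeta]\le\BE^j_\tau[I]$, which proves both claims. If $p_j>0$, put $\lambda=p_j/(1-ap_j)$. H\"older's inequality gives
\[
\BE^j_\tau\big[N^{ap_j}e^{p_j\zeta}\big]\le\big(\BE^j_\tau[e^{\lambda\zeta}]\big)^{1-ap_j}\le e^{p_j(1+\lambda)\eps/2}.\qedhere
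\]
\end{proof}

Taking $\eps=0$, we see that the rivals of $j$ hold her surplus to at most zero by all using $\pi_j^\circ$. In the other direction, we say that agent $j$ \emph{imitates} when
\begin{equation}\label{imitate}
\pi_j=\theta_j\bar\pi+(1-\theta_j)\pi_j^\circ .
\end{equation}
This linear equation determines $\pi_j$ from the portfolios of her rivals. It says that $e_j=\theta_j\bar e$. By \eqref{eta}, while $j$ imitates,
\begin{equation}\label{rate}
\mathrm{d}\eta_j=g_j^\circ(\pi,0)\dd t,\qquad
g_j^\circ(\pi,0)=\tfrac{\theta_j}2\big(\overline{|e|^2}-\theta_j|\bar e|^2\big)\ge\frac{\theta_j(1-\theta_j)}{2n}\sum_{k=1}^n|\pi_k-\pi_j^\circ|^2 .
\end{equation}
Hence imitation secures a nonnegative surplus, and $S_j$ is the minimax value.

\begin{theorem}[Necessity]\label{necessity}
Every equilibrium outcome $\pi$ satisfies $D_j(\tau;\pi)\ge0$ a.s.\ for all $j$ and all stopping times $\tau<T$.
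\end{theorem}

\begin{proof}
Let $F=\{D_j(\tau;\pi)<0\}$. Let agent $j$ imitate after $\tau$ on $F$, and use $\pi_j$ otherwise. This defines a portfolio stage by stage, because the rivals' portfolios in a stage are determined by the play in earlier stages. By Definition \ref{strategy} and induction, the resulting profile equals $\pi$ up to $\tau$ on $F$, and up to $T$ off $F$. By \eqref{rate}, the new terminal value of $\eta_j$ is at least $\eta_j(\tau)$ on $F$. Thus the conditional expected utility at $\tau$ increases strictly on $F$ and is unchanged off $F$. Since $J_j(0;\pi)$ is finite, the deviation is profitable unless $\BP(F)=0$.
\end{proof}

For the converse we need transfers of utility. In the next lemma the agents in $B$ take a gamble and the others hedge it.

\begin{lemma}\label{gamble}
For each nonempty $B\subset\{1,\dots,n\}$ there is $v=v^B\in(0,1]^n$ with $v_k=1$ for $k\in B$ and $v_k=\theta_k\bar v$ for $k\notin B$. It satisfies $g_k(v,0)<0$ for $k\in B$ and $g_k(v,0)>0$ for $k\notin B$.
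\end{lemma}

\begin{proof}
The equations are solved with $\bar v=|B|/(n-\sum_{k\notin B}\theta_k)\in(0,1]$. For $k\notin B$ we have $g_k(v,0)=\frac{\theta_k}2(\overline{v^2}-\theta_k\bar v^2)>0$. For $k\in B$ put $\lambda=1-\theta_k\bar v\in(0,1)$. Since $\overline{v^2}\le\bar v$, we get $g_k(v,0)\le-\frac12\lambda(1-p_k\lambda)<0$.
\end{proof}

\begin{theorem}[Folk theorem]\label{folk}
Every regular, strictly rational profile $\pi^*$ is an equilibrium outcome. More precisely, there is a schedule such that $\pi^*$ is the outcome of a subgame-perfect equilibrium for this schedule and for every schedule containing its dates.
\end{theorem}

\begin{proof}
\textbf{Step 1. (Two kinds of punishment.)}
Let $(D_k^*,z_k^*)$ solve \eqref{Dbsde} for $\pi^*$, and put
\[
\kappa_0=1+\sum_k\big(|\pi_k^*|^2+|\pi_k^\circ|^2+|z_k^*|^2\big).
\]
Then $\sqrt{\kappa_0}\in\BMO$. For each $j$ define two profiles by
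\[
\psi^j_k=\pi_j^\circ,\qquad\phi^j_k=\pi_k^*+L\sqrt{\kappa_0}\,v_k^{\{j\}}\iota,\qquad1\le k\le n .
\]
The first holds agent $j$ to her security level, and the second makes her pay a fine. For $z\in\{0,z_k^*\}$, the quantity $g_k^\circ(\phi^j,z)$ differs from $L^2\kappa_0\,g_k(v^{\{j\}},0)$ by at most $C(L+1)\kappa_0$. Also $|g_k^\circ(\pi^*,z_k^*)|\le C\kappa_0$. By Lemma \ref{gamble} we can fix the constant $L$ so large that
\begin{equation}\label{fine}
g_j^\circ(\phi^j,0)\le-\kappa_0,\qquad g_k^\circ(\phi^j,z_k^*)\ge g_k^\circ(\pi^*,z_k^*)\quad(k\ne j).
\end{equation}
Let $\kappa$ be a constant multiple of $\kappa_0$ such that, for every $k$ and every $\pi$ among $\pi^*,\psi^1,\dots,\psi^n,\phi^1,\dots,\phi^n$,
\begin{equation}\label{kappa}
C_0\sum_l|\pi_l-\pi_k^\circ|^2\le\kappa,\qquad|g_k^\circ(\pi,0)|\le\kappa .
\end{equation}
Put $A(t)=\int_0^t\kappa\dd s$.

\textbf{Step 2. (The schedule.)}
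Let $\underline D=\min_kD_k^*$ and $T_0=0$. Define recursively
\[
\ell_i=\underline D(T_i),\qquad
T_{i+1}=\inf\big\{t>T_i:\ \underline D(t)\le\ell_i/2\ \text{ or }\ A(t)-A(T_i)\ge\ell_i/4\big\}.
\]
The process $\underline D$ is continuous, positive before $T$ and zero at $T$. Hence $T_i<T_{i+1}<T$. Moreover $T_i\to T$, since otherwise $\ell_i$ would have a positive limit, contradicting the continuity of $\underline D$ and $A$. We call $[T_i,T_{i+1}]$ \emph{epoch} $i$. The $\CF_{T_i}$-measurable variables $w_i=2^{-i-3}\min_{i'\le i}\ell_{i'}$ are bounded and satisfy
\[
0<w_{i+1}\le w_i/2,\qquad w_i\le\ell_i/8 .
\]
Take any schedule which contains all the $T_i$ and satisfies
\begin{equation}\label{mesh}
A(\tau_{m+1})-A(\tau_m)\le w_i\quad\text{on }\{T_i\le\tau_m<T_{i+1}\}.
\end{equation}
One is obtained by cutting each epoch into finitely many pieces at successive hitting times of $A$. Every finer schedule has the same properties.

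\textbf{Step 3. (The punishment plans.)}
For each $j$ and $i$, put
\[
\Gamma(t)=w_i-\int_{T_{i+1}}^tg_j^\circ(\phi^j,0)\dd s,\qquad R=\inf\{t\ge T_{i+1}:\Gamma(t)=D_j^*(t)\}.
\]
The process $\Gamma$ is positive and increasing, and it starts below $D_j^*$. Since $D_j^*(T)=0$, we have $R<T$. By \eqref{fine}, $\int_{T_{i+1}}^R\kappa_0\dd t\le\|D_j^*\|_\infty$. Define the plan $\pi^{j,i}$ to be
\[
\psi^j\ \text{ on }(T_i,T_{i+1}],\qquad\phi^j\ \text{ on }(T_{i+1},R],\qquad\pi^*\ \text{ on }(R,T).
\]

We compute the surpluses under this plan. After $R$ they are the $D_k^*$. Lemma \ref{compare} with $V=\Gamma$ and $\gamma=0$ shows that the surplus of $j$ is $\Gamma$ on $[T_{i+1},R]$. It is $w_i$ on $[T_i,T_{i+1}]$, because $\eta_j$ is constant there.

For $k\ne j$, apply Lemma \ref{compare} on $[T_{i+1},R]$ with $V=D_k^*$. By \eqref{fine} we have $0\le\gamma\le C\kappa_0$. So after $T_{i+1}$ the surplus of $k$ is bounded and at least $D_k^*$. In particular it is at least $\ell_i/2$ at $T_{i+1}$. Next apply the lemma on $[T_i,T_{i+1}]$ with $V=0$. By \eqref{kappa},
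\[
\big|\CE^k_\tau[\eta_k(T_{i+1})-\eta_k(\tau)]\big|\le\ell_i/4\qquad(T_i\le\tau\le T_{i+1}).
\]
Hence the surplus of $k$ is bounded and at least $\ell_i/4$ during epoch $i$. Since $\underline D\ge\ell_i/2$ in epoch $i$, and $w_{i'}\ge2w_i$ for $i'<i$, we have proved the following.
\begin{quote}
$(\ast)$ During epoch $i$, under $\pi^*$ and under each $\pi^{j,i'}$ with $i'\le i$, the surplus of agent $k$ is at least $2w_i$. The only exception is the plan $\pi^{k,i}$, under which it equals $w_i$.
\end{quote}

\textbf{Step 4. (The strategies and one-stage deviations.)}
In each stage every agent follows the plan in force, which is initially $\pi^*$. At the end of a stage in epoch $i$, call agent $j$ an offender if the plan in force was not $\pi^{j,i}$ and her portfolio differed from it on a subset of the stage of positive Lebesgue measure. If there is no offender, the plan is kept. Otherwise it becomes $\pi^{j,i}$, where $j$ is the offender of smallest index. These rules define strategies in the sense of Definition \ref{strategy}. By Step 3, their payoffs are finite after every history.

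Fix a history up to $\tau_m$. Let agent $k$ use an arbitrary $\pi'\in\seta$ afterwards, while the others follow their strategies. For $l\ge m$, let $V_l\ge0$ be her surplus at $\tau_l$ under the plan in force in stage $l$. Thus $V_m$ is what she gets by conforming. We claim that
\begin{equation}\label{onestage}
\CE^k_{\tau_l}\big[\eta_k(\tau_{l+1})-\eta_k(\tau_l)+V_{l+1}\big]\le V_l .
\end{equation}
It suffices to argue on an event of $\CF_{\tau_l}$ on which the epoch $i$ and the plan $\hat\pi$ in force are fixed. The rivals' portfolios are in $\BMO$, so the increments of $\eta_k$ have $\BQ_k$-integrable positive parts, and the tower property is available also when $p_k=0$.

If $\hat\pi=\pi^{k,i}$, then $V_{l+1}=V_l=w_i$ and all rivals hold $\pi_k^\circ$. So \eqref{onestage} follows from Lemma \ref{gain}(i) with $\eps=0$. Otherwise let
\[
\varsigma=\inf\Big\{t\ge\tau_l:\int_{\tau_l}^t|\pi'-\hat\pi_k|^2\dd s>0\Big\}\wedge\tau_{l+1}.
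\]
On the event $\{\varsigma<\tau_{l+1}\}\in\CF_\varsigma$, agent $k$ is the only offender, so $V_{l+1}=w_i$. On this event, Lemma \ref{gain}(i), \eqref{kappa}, \eqref{mesh} and $(\ast)$ give
\[
\CE^k_\varsigma\big[\eta_k(\tau_{l+1})-\eta_k(\varsigma)+V_{l+1}\big]\le2w_i\le D_k(\varsigma;\hat\pi).
\]
On the complementary event the left side equals $D_k(\varsigma;\hat\pi)$. Everyone follows $\hat\pi$ between $\tau_l$ and $\varsigma$. Therefore the left side of \eqref{onestage} is at most
\[
\CE^k_{\tau_l}\big[\eta_k(\varsigma)-\eta_k(\tau_l)+D_k(\varsigma;\hat\pi)\big]=D_k(\tau_l;\hat\pi)=V_l .
\]

\textbf{Step 5. (Passage to the horizon.)}
Write $\xi_l=\eta_k(\tau_l)-\eta_k(\tau_m)$, $\xi=\eta_k(T)-\eta_k(\tau_m)$ and $p=p_k$. Iterating \eqref{onestage} and using $V_l\ge0$, we get $\CE^k_{\tau_m}[\xi_l]\le V_m$ for all $l\ge m$. It remains to prove that $\CE^k_{\tau_m}[\xi]\le V_m$. For $p>0$ this is Fatou's lemma.

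Let $p\le0$ and put $h_l=\BE^k_{\tau_l}[A(T)-A(\tau_l)]$. These variables are uniformly bounded and tend to zero a.s. By Lemma \ref{gain}(ii), $\CE^k_{\tau_l}[\xi]\le\xi_l+h_l$. If $p=0$, it follows that $\BE^k_{\tau_m}[\xi]\le V_m+\BE^k_{\tau_m}[h_l]\to V_m$. If $p<0$, it follows that
\[
e^{pV_m}\le\BE^k_{\tau_m}\big[e^{p\xi_l}\big]\le\BE^k_{\tau_m}\big[e^{|p|h_l}e^{p\xi}\big].
\]
Where $\BE^k_{\tau_m}[e^{p\xi}]$ is finite, dominated convergence gives the claim. Elsewhere $\CE^k_{\tau_m}[\xi]=-\infty$.
\end{proof}

\begin{corollary}\label{continuum}
Let $\pi^*$ be regular and strictly rational. For every $j$ and every $s\in(0,D_j(0;\pi^*))$, there is an equilibrium outcome $\pi$ with $D_j(0;\pi)=s$.
\end{corollary}

\begin{proof}
Use $\phi^j$ until $s-\int_0^tg_j^\circ(\phi^j,0)\dd t'$ meets $D_j^*(t)$, and use $\pi^*$ afterwards. By the computation in Step 3, this profile is regular and strictly rational, and it gives agent $j$ the surplus $s$. Apply Theorem \ref{folk}.
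\end{proof}

\section{The classification of equilibria}\label{CL}

In this section we prove Theorem \ref{main}. We treat in turn the case \eqref{U}, the case of unequal $q_j$, and the two sides of the threshold \eqref{threshold}. We then compare with open-loop equilibria.

\subsection{The case of a unique outcome}

\begin{theorem}\label{unique}
If \eqref{U} holds, then the only equilibrium outcome is the profile in which every agent holds the common Merton portfolio.
\end{theorem}

\begin{proof}
Under \eqref{U}, the objects $\pi_j^\circ$, $x_j^\circ$ and $\BQ_j$ do not depend on $j$, so we drop the index. Also $p_j\le0$ for all $j$. The constant strategies $\alpha_j\equiv\pi^\circ$ are subgame perfect by Lemma \ref{gain}(i) with $\eps=0$.

Let $\pi$ be any equilibrium outcome. Each $N_k=e^{x_k-x^\circ}$ is a $\BQ$-supermartingale started at $1$, with a limit $N_k(T)$. By Theorem \ref{necessity} and Jensen's inequality, $\eta_j(T)^-$ is $\BQ$-integrable and $\BE^\BQ[\eta_j(T)]\ge0$. Before $T$ we have $\sum_j\eta_j=(1-\bar\theta)\sum_k\log N_k$. Hence
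\[
0\le\sum_j\BE^\BQ[\eta_j(T)]\le(1-\bar\theta)\sum_k\BE^\BQ[\log N_k(T)]\le(1-\bar\theta)\sum_k\log\BE^\BQ[N_k(T)]\le0 .
\]
Equality forces $N_k(T)=1$ a.s.\ for every $k$. Thus $N_k\equiv1$, and $\pi_k=\pi^\circ$ by \eqref{ratio}.
\end{proof}

\subsection{The case of unequal exponents}

\begin{lemma}\label{differ}
If \eqref{N} holds and $q_j\ne q_k$, then almost surely $\int_t^T|\pi_j^\circ-\pi_k^\circ|^2\dd s>0$ for all $t<T$.
\end{lemma}

\begin{proof}
It\^o's formula for $Y_j^2$ and \eqref{Ybound} give $\BE\int_{T-h}^T|Z_j|^2\dd t\le Ch\,\BE\int_{T-h}^T(1+|Z_j|^2)\dd t$. So the left side is at most $Ch^2$ for small $h$. Along $h=2^{-m}$ it follows that $h^{-1}\int_{T-h}^T|Z_j|^2\dd t\to0$ a.s., and likewise for $Z_k$. The difference $\pi_j^\circ-\pi_k^\circ$ is a nonzero constant multiple of $\rho$, plus a term bounded by $C(|Z_j|+|Z_k|)$. The claim now follows from \eqref{N}.
\end{proof}

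\begin{theorem}\label{baseline}
Assume that \eqref{N} holds, that $\delta_2\le1$, and that the $q_j$ are not all equal. Then a regular, strictly rational profile exists.
\end{theorem}

\begin{proof}
Since $\bar\theta<1$, the $n$ equations \eqref{imitate} have a unique solution $\pi^b$, in which everybody imitates. It is linear in the Merton portfolios. If $p_1>0$, the payoff of agent $1$ under $\pi^b$ might be infinite, so we cap her gains. Put
\[
\pi_k=\pi_k^b+\lambda v_k^{\{1\}}\iota,
\]
where $\lambda(t)$ is the smallest nonnegative number for which $g_1^\circ(\pi,0)\le1$. By Lemma \ref{gamble}, $g_1^\circ(\pi,0)$ is a quadratic polynomial in $\lambda$ with a constant negative leading coefficient. Thus $\lambda$ is progressively measurable and $\lambda\le C\sum_k|\pi_k^\circ|$, so $\pi\in\BMO$. The agents $k\ge2$ still imitate under $\pi$. By \eqref{rate}, the processes $\gamma_k=g_k^\circ(\pi,0)$ are nonnegative, and $\gamma_1=\min\{1,g_1^\circ(\pi^b,0)\}$.

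Consider a point $(t,\omega)$ at which the Merton portfolios are not all equal. If $\gamma_1=0$ there, then $\pi_k^b=\pi_1^\circ$ for all $k$ by \eqref{rate}, and \eqref{imitate} makes all Merton portfolios equal. Hence $\gamma_1>0$. If $\gamma_k=0$ for some $k\ge2$, then all agents hold $\pi_k^\circ$ under $\pi$, and \eqref{common} gives $\gamma_1\le0$. So every $\gamma_k$ is positive at this point.

Lemma \ref{compare} with $V=0$ gives, for every stopping time $\tau<T$,
\[
D_k(\tau;\pi)=\CE_\tau^{p_k,\widetilde\BQ_k}\Big[\int_\tau^T\gamma_k\dd t\Big].
\]
This is at most $T$ for $k=1$. For $k\ge2$ it is bounded, because $p_k\le0$ and $\gamma_k^{1/2}\in\BMO$. So $\pi$ is regular. By Lemma \ref{differ}, $D_k(\tau;\pi)>0$ a.s. Apply this to the minimum of the first zero of $D_k$ and a constant $t<T$. It follows that $\pi$ is strictly rational.
\end{proof}

\subsection{The threshold}

When $\delta_1>1>\delta_2$, inequality \eqref{threshold} is equivalent to
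\begin{equation}\label{holder}
\chi+\sum_{k\ge2}\frac1{|p_k|}<\frac{1+\chi}{p_1},
\end{equation}
and the reverse strict inequalities are equivalent as well.

\begin{theorem}[The subcritical case]\label{sub}
If the preferences are subcritical, then $\CV$ is bounded.
\end{theorem}

\begin{proof}
Let $\pi$ be an equilibrium outcome and write $J_k=J_k(0;\pi)$. Since $J_k\ge S_k(0)$, it suffices to bound from above a combination of the $J_k$ with positive coefficients. Let $G$ be the wealth of the portfolio $\rho$, with $G(0)=1$. Then $G(T)$ has moments of all real orders, and $M_k=X_k/G$ is a $\BP$-supermartingale.

If $\delta_1\le1$, we use $\sum_ky_k=(1-\bar\theta)\sum_kx_k$. As in the proof of Theorem \ref{unique}, Jensen's inequality gives $\sum_kJ_k\le n(1-\bar\theta)\BE[\log G(T)]$.

Let $\delta_1>1>\delta_2$. Before $T$ we have the identity $(1+\chi)y_1+\sum_{k\ge2}y_k=\chi x_1$. For $k\ge2$ we have $y_k(T)>-\infty$ a.s., since $J_k$ is finite. Hence
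\[
e^{p_1y_1(T)}\le G(T)^{\beta_1}M_1(T)^{\beta_1}\prod_{k\ge2}\big(e^{p_ky_k(T)}\big)^{\beta_k},\qquad
\beta_1=\frac{p_1\chi}{1+\chi},\quad\beta_k=\frac{p_1}{(1+\chi)|p_k|}.
\]
By \eqref{holder}, $\sum_k\beta_k<1$. Apply H\"older's inequality, giving the remaining weight $1-\sum_k\beta_k$ to the factor $G(T)^{\beta_1}$. We obtain $(1+\chi)J_1+\sum_{k\ge2}J_k\le C$.
\end{proof}

In the supercritical case we construct payoffs forward in time. Given a profile $\pi$ and $\BR^d$-valued processes $\Lambda_k$, let the vector $P$ of \emph{promised payoffs} solve
\begin{equation}\label{promise}
\mathrm{d}P_k=-H_k\dd t+\Lambda_k\cdot\mathrm{d}W,\qquad
H_k=(1-\theta_k)r+\rho\cdot(\pi_k-\theta_k\bar\pi)+g_k(\pi,\Lambda_k).
\end{equation}
This says that $e^{p_k(y_k+P_k)}$, or $y_k+P_k$ if $p_k=0$, is a local $\BP$-martingale. By \eqref{dens} it is equivalent to
\begin{equation}\label{promiseD}
\mathrm{d}(P_k-S_k)=-g_k^\circ(\pi,z_k)\dd t+z_k\cdot\mathrm{d}W^k,\qquad z_k=\Lambda_k-(1-\theta_k)Z_k .
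\end{equation}
The task is to bring $P$ from a given initial value to $P(T)=0$, while keeping it bounded and above the security levels. Lemma \ref{steer} in the appendix provides a fixed compact set $\mathcal B\subset[2,\infty)^n$ into which $P$ can be steered arbitrarily fast. From there, public lotteries take $P$ towards zero, and we steer back after each failed lottery.

\begin{theorem}[The supercritical case]\label{super}
If the preferences are supercritical, then every $s\in(0,\infty)^n$ is the initial surplus vector of a regular, strictly rational profile. Consequently $\CV\supset(0,\infty)^n$.
\end{theorem}

\begin{proof}
Let $U_k(x)=(e^{p_kx}-1)/p_k$, with $U_k(x)=x$ if $p_k=0$. This is an increasing diffeomorphism of $\BR$ onto an open interval $I_k$, with $U_k(0)=0$. Fix $\eps_0>0$ with $2\eps_0<\min_kU_k(1)$, and put $\eps_m=2^{-m}\eps_0$. Fix $\lambda_0\in(0,1)$ such that $U_k(x_k)/(1-\lambda_0)\in I_k$ for all $x\in\mathcal B$ and all $k$. Put $t_m=T-2^{-m}h$ for $m\ge1$, where $h\in(0,T)$ is a small constant chosen in Step 2.

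\textbf{Step 1. (The interval $[0,t_1]$.)}
Start from $P_k(0)=S_k(0)+s_k$. Let $\kappa=1+\sum_k|\pi_k^\circ|^2$, and use $\pi_k=L\sqrt\kappa\,\iota$ and $z_k=0$ for all $k$. By \eqref{common} and \eqref{promiseD}, for large $L$ each $P_k-S_k$ increases at a rate between $cL^2\kappa$ and $CL^2\kappa$. Stop as soon as
\[
\min_k(P_k-S_k)\ge1+T\|r\|_\infty+2\max_k\|S_k\|_\infty .
\]
For large $L$ this happens before $t_1$. Then use $\pi=0$ and $\Lambda=0$ until $t_1$. On $[0,t_1]$ both $P$ and $\int|\pi|^2\dd t$ are bounded, and $P_k>S_k$. Moreover $P_k(t_1)\ge1$.

\textbf{Step 2. (The rounds.)}
Round $m$ is the interval $[t_m,t_{m+1}]$. At time $t_m$ it is labelled high or low, and round $1$ is high. For a constant $M$ and all $k$, we maintain
\begin{equation}\label{inv}
\begin{aligned}
&U_k(P_k(t_m))\ge\eps_0/8\ \text{ and }\ P_k(t_m)\le M&&\text{in a high round},\\
&|U_k(P_k(t_m))-\eps_m|\le\eps_m/4&&\text{in a low round}.
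\end{aligned}
\end{equation}
In a high round, apply Lemma \ref{steer} to reach $\mathcal B$ at a stopping time $\tau$ in the first half of the round, and put $\varpi=1-\lambda_0$. In a low round, put $\tau=t_m$ and $\varpi=2^{-m}$.

Choose $F\in\CF_{t_{m+1}}$ with $\BP(F\mid\CF_\tau)=\varpi$, by comparing the first coordinate of $W(t_{m+1})-W(\tau)$ with its conditional $\varpi$-quantile. On $[\tau,t_{m+1}]$ put $\pi=0$ and
\[
P_k(t)=U_k^{-1}\big(N_k(t)\big)-(1-\theta_k)\int_\tau^tr\dd t',\qquad
N_k(t)=\eps_{m+1}+\big[U_k(P_k(\tau))-\eps_{m+1}\big]\frac{\BP(F\mid\CF_t)}\varpi .
\]
Round $m+1$ is high on $F$ and low off $F$.

In a high round, $\eps_{m+1}\le N_k\le U_k(P_k(\tau))/(1-\lambda_0)$. In a low round the square bracket lies in $[\eps_m/4,3\eps_m/4]$, so $\eps_{m+1}\le N_k\le\eps_0$. Thus $N_k$ stays in a compact subset of $I_k$ which does not depend on $m$, $h$ or $M$. Since $N_k$ is a martingale, It\^o's formula shows that $P$ solves \eqref{promise} with $\pi=0$ and a suitable $\Lambda$.

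At time $t_{m+1}$ we have $N_k\ge\eps_0/4$ on $F$ and $N_k=\eps_{m+1}$ off $F$. The interest term is at most $2^{-m}h\|r\|_\infty$ in absolute value. Hence \eqref{inv} passes to the next round, provided that $h$ is small and then $M$ is large.

By \eqref{Ybound}, $|S_k|\le C2^{-m}h$ during round $m$. During the lottery, $P_k\ge c2^{-m}-2^{-m}h\|r\|_\infty$. During the steering, $P_k\ge U_k^{-1}(\eps_0/8)$ by Lemma \ref{steer}. These constants do not depend on $m$, $h$ or $M$. So we can also choose $h$ so that $P_k>S_k$ in every round.

\textbf{Step 3. (Verification.)}
We have constructed a bounded continuous solution $P$ of \eqref{promise} on $[0,T)$. Let $\Xi_m$ be the indicator that round $m$ is high. Then $\BE_{t_m}[\Xi_{m+1}]\le(1-\lambda_0)\Xi_m+2^{-m}$, and summation gives
\[
\BE_{t_m}\Big[\sum_{l\ge m}\Xi_l\Big]\le\frac2{\lambda_0}.
\]
The integral of $|\pi|^2$ is at most $C_M$ over a high round and zero over a low round. Therefore $\pi\in\BMO$. Almost surely only finitely many rounds are high, so $P(t_m)\to0$ by \eqref{inv}. By Lemma \ref{compare} and \eqref{promiseD}, $P_k-S_k$ has a limit at $T$, which must be $0$, and $D_k(\cdot\,;\pi)=P_k-S_k$. Thus $\pi$ is regular and strictly rational, with initial surplus $s$. The last assertion follows from Theorem \ref{folk}.
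\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The inclusion in (i) is Theorem \ref{necessity}. If \eqref{U} holds, existence and uniqueness follow from Theorem \ref{unique}. Suppose that \eqref{U} fails. If $\delta_2>1$, the preferences are supercritical and Theorem \ref{super} provides a regular, strictly rational profile. If $\delta_2\le1$, then $q_2\le0$, so the $q_j$ are not all equal and Theorem \ref{baseline} provides one. Theorem \ref{folk} and Corollary \ref{continuum} complete the proof of (i) and (ii). Part (iii) follows from Theorems \ref{sub} and \ref{super}.
\end{proof}

\begin{remark}
Condition \eqref{N} cannot simply be removed from (ii). Suppose that $G(T)$ is deterministic, which is the exceptional condition in \cite[Theorem 3.5(ii)]{WXZ}. Then $Y_j(t)=\log(G(T)/G(t))$ and $Z_j=-\rho$, so $\pi_j^\circ=\rho$ and $\BQ_j=\BP$ for all $j$. The proof of Theorem \ref{unique} then gives uniqueness whenever $\delta_1\le1$, even if the $q_j$ differ.
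\end{remark}

\subsection{Comparison with open-loop equilibria}

Call a regular profile $\pi$ a \emph{regular open-loop equilibrium} if no agent $j$ can increase $J_j(0;\cdot)$ by changing to another $\BMO$ portfolio while the other portfolios stay fixed. Let $z_j$ be as in \eqref{Dbsde}. The function $g_j^\circ(\pi,z_j)$ is strictly concave in $\pi_j$. By Lemma \ref{compare} with $V=D_j$, the equilibrium condition holds exactly when each $\pi_j$ maximizes this function over $K$ almost everywhere, that is,
\begin{equation}\label{foc}
e_j=p_j\Pi(e_j-\theta_j\bar e+z_j),\qquad e_k=\pi_k-\pi_j^\circ .
\end{equation}
For $d=1$ this is the best-response equation of \cite{WXZ}, so the equilibrium of \cite[Theorem 4.4]{WXZ} is of this kind.

\begin{theorem}\label{pareto}
Assume that \eqref{N} holds and \eqref{U} fails. For every regular open-loop equilibrium $\pi$, there is an equilibrium outcome $\tilde\pi$ with $J_j(0;\tilde\pi)>J_j(0;\pi)$ for all $j$.
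\end{theorem}

\begin{proof}
If the $q_j$ are all equal, they are positive and Theorem \ref{super} applies. Assume they are not all equal. Comparing $\pi_j$ with imitation, as in Theorem \ref{necessity}, gives $D_j(\cdot\,;\pi)\ge0$.

We spread the portfolios further apart. Put
\[
\Theta=\overline{|\pi-\bar\pi|^2},\qquad u_k=\frac{\eps(\pi_k-\bar\pi)}{1+\Theta},\qquad\tilde\pi=\pi+u .
\]
Then $u$ is bounded and $\bar u=0$. Expanding the quadratic form and using \eqref{foc}, we get
\[
\gamma_j:=g_j^\circ(\tilde\pi,z_j)-g_j^\circ(\pi,z_j)=\frac{\eps\theta_j\Theta}{1+\Theta}+g_j(u,0),\qquad
|g_j(u,0)|\le\frac{C\eps^2\Theta}{(1+\Theta)^2}.
\]
For small $\eps>0$, each $\gamma_j$ is bounded, nonnegative, and positive exactly where $\Theta>0$. By Lemma \ref{compare},
\[
D_j(\tau;\tilde\pi)=D_j(\tau;\pi)+\CE_\tau^{p_j,\widetilde\BQ_j}\Big[\int_\tau^T\gamma_j\dd t\Big],
\]
so $\tilde\pi$ is regular.

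Let $\tau<T$, and let $F\in\CF_\tau$ be the event on which the last term vanishes. On $F$ all agents hold $\bar\pi$ after $\tau$. Lemma \ref{compare} with $V=0$, together with \eqref{common} and $D_k(\tau;\pi)\ge0$, then shows that $\bar\pi=\pi_k^\circ$ after $\tau$ on $F$, for every $k$. By Lemma \ref{differ}, $\BP(F)=0$. Hence $\tilde\pi$ is strictly rational and strictly better than $\pi$ for every agent. Theorem \ref{folk} completes the proof.
\end{proof}

\begin{remark}
Let $d=1$ and let the market parameters be constant, with $\rho\ne0$. A constant profile has surplus $(T-t)g_j^\circ(\pi,0)$. Take $n$ even and $\theta_j=1/2$, with $\delta_j=1$ for half of the agents and $\delta_j=1/2$ for the others. If the two groups hold $(1+\eps)\rho$ and $(5/7-\eps)\rho$, their surpluses at time $0$ are
\[
\Big(\frac1{98}+\frac\eps{14}-\frac{\eps^2}4\Big)\rho^2T\qquad\text{and}\qquad
\Big(\frac1{84}+\frac\eps{14}-\frac{3\eps^2}4\Big)\rho^2T .
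\]
The equilibrium of \cite{LZ,WXZ} is the case $\eps=0$. Every $\eps\in(0,2/21)$ gives an equilibrium outcome which both groups prefer, by a margin that does not depend on $n$.
\end{remark}

\section{Concluding remarks}\label{CR}

We studied the CRRA portfolio game in a common non-Markovian market when the agents can react to each other. For competition weights in $(0,1)$ and under \eqref{N}, we proved that subgame-perfect equilibria exist for suitable schedules, and we determined exactly when their outcome is unique. We also located the threshold between bounded payoffs and a full orthant of payoffs. Neither criterion involves the market parameters. All portfolios prescribed by our strategies, on and off the equilibrium path, are self-financing and in $\BMO$.

Several questions remain open. When equality holds in \eqref{threshold}, parts (i) and (ii) of Theorem \ref{main} apply, but we have not determined whether $\CV$ is bounded. Theorems \ref{necessity} and \ref{folk} do not decide the status of profiles with nonnegative surplus that are not regular or whose surplus touches zero before $T$. Our strategies depend on the history of play, so they do not settle the existence of open-loop equilibria in incomplete markets, or uniqueness among Markov feedback strategies. Finally, the supercritical construction uses very high leverage over very short periods, and it would be interesting to know how fast $\CV$ grows as a leverage constraint is relaxed.

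\appendix

\section{Steering the promised payoffs}

\renewcommand*{\thetheorem}{A.\arabic{theorem}}

\begin{lemma}\label{direction}
If the preferences are supercritical, then for every $\nu\in\BR^n\setminus\{0\}$ there are $e,z\in\BR^n$ with $\nu\cdot z=0$ and $\sum_k\nu_kg_k(e,z_k)>0$.
\end{lemma}

\begin{proof}
If $B=\{k:\nu_k<0\}$ is nonempty, take $e=v^B$ and $z=0$, and use Lemma \ref{gamble}. Now let $\nu\ge0$, scaled so that $\sum_k\theta_k\nu_k=n$. Put $a_k=\nu_k-1$ and $a=\sum_ka_k=\sum_k(1-\theta_k)\nu_k>0$. In terms of $\xi_k=e_k-\theta_k\bar e+z_k$, we must find $e,\xi\in\BR^n$ with
\[
\sum_k\nu_k\xi_k=\sum_ka_ke_k\qquad\text{and}\qquad\Phi:=\sum_k\nu_kp_k\xi_k^2-\sum_ka_ke_k^2>0 .
\]

If $a_l<0$ for some $l$, take $\xi=0$, $e_l=a-a_l$, and $e_k=-a_l$ for $k\ne l$. The constraint holds, and $\Phi=-a_l(a-a_l)a>0$.

Assume from now on that all $a_k\ge0$. If $p_2\ge0$, take $e=0$ and $\xi=(\nu_2,-\nu_1,0,\dots,0)$. Then $\Phi>0$ because $p_1>0$.

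In the remaining case $p_k<0$ for all $k\ge2$. Put $\Sigma=a+\sum_{k\ge2}\nu_k/|p_k|$. Take $e=\one$, $\xi_1=\Sigma/\nu_1$, and $\xi_k=1/p_k$ for $k\ge2$. The constraint holds, and $\Phi=\Sigma(p_1\Sigma/\nu_1-1)$. Since $\sum_k\theta_ka_k=n(1-\bar\theta)$, we have $a_1\le\chi$. Using $0<p_1<1$ and the reverse of \eqref{holder}, we obtain
\[
\Sigma-\frac{\nu_1}{p_1}\ge a_1+\sum_{k\ge2}\frac1{|p_k|}-\frac{1+a_1}{p_1}\ge\chi+\sum_{k\ge2}\frac1{|p_k|}-\frac{1+\chi}{p_1}>0 .
\]
Hence $\Phi>0$.
\end{proof}

\begin{lemma}\label{steer}
Let the preferences be supercritical. There are a compact set $\mathcal B\subset[2,\infty)^n$ and, for each $M>0$, a constant $C_M$ with the following property. Given constants $0\le t'<t''<T$ and an $\CF_{t'}$-measurable $P(t')\in(0,M]^n$, there are a stopping time $\tau\in[t',t'']$ and bounded controls $(\pi,\Lambda)$ such that the solution of \eqref{promise} satisfies
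\[
P(\tau)\in\mathcal B,\qquad\int_{t'}^\tau|\pi|^2\dd t\le C_M,\qquad
\min\{P_k(t'),1\}\le P_k\le C_M\ \text{ on }[t',\tau]\text{ for all }k .
\]
\end{lemma}

\begin{proof}
For a unit vector $\nu\in\BR^n$ and $z\in\BR^n$, write $z(\nu)=z-(\nu\cdot z)\nu$. By Lemma \ref{direction} and compactness of the unit sphere, there are finitely many pairs $(e^i,z^i)$ and an $\eps>0$ with the following property. For each unit vector $\nu_0$ there is an index $i$ such that
\[
\sum_k\nu_kg_k\big(e^i,z^i(\nu)_k\big)\ge\eps\qquad\text{for all unit vectors }\nu\text{ with }|\nu-\nu_0|\le\eps .
\]
Let $i(\nu_0)$ be the smallest such index, and put $R_0=(1+\max_i|z^i|^2)/\eps$. Let $\mathcal B$ be the closed ball of radius $R_0$ with centre $(R_0+2)\one$. Below, $L$ is a large constant.

We first show how to approach a centre $o\in\BR^n$, known at the current time, when $R_0<|P-o|\le R_0+1$. Put $\nu=(P-o)/|P-o|$. Let $\nu_0$ be its current value and $i=i(\nu_0)$, and use
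\[
\pi_k=Le^i_k\iota,\qquad\Lambda_k=Lz^i(\nu)_k\,\iota .
\]
Update $\nu_0$ and $i$ whenever $|\nu-\nu_0|$ reaches $\eps$, and stop when $|P-o|=R_0$. Between updates, \eqref{promise} is a stochastic differential equation whose coefficients are bounded and Lipschitz on $\{|P-o|\ge R_0\}$. The coefficients are bounded uniformly over the updates, so the update times cannot accumulate.

Since $r$ and $\rho$ are bounded, $H_k=L^2g_k(e^i,z^i(\nu)_k)+O(L)$. Hence $\nu\cdot H\ge\eps L^2/2$ for large $L$. The noise is orthogonal to $P-o$, so It\^o's formula gives
\[
\mathrm{d}|P-o|^2=\big(-2|P-o|\,\nu\cdot H+L^2|z^i(\nu)|^2\big)\dd t\le-L^2\dd t .
\]
Thus $|P-o|$ decreases and reaches $R_0$ within time $(2R_0+1)/L^2$.

Now start from $P(t')$. First use $\pi_k=L\iota$ and $\Lambda_k=0$ for all $k$. Since $g_k(\one,0)<0$, for large $L$ every $P_k$ increases at a rate between $cL^2$ and $CL^2$. After time $(R_0+2)/(cL^2)$, all coordinates lie between $R_0+2$ and $M+C$. Join the point reached to $(R_0+2)\one$ by a segment, and divide it into steps of length at most $1$. The number of steps is bounded in terms of $M$. Approach the division points one after another as above, skipping a point if $P$ is already within distance $R_0$ of it.

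During this procedure $P$ stays within distance $R_0+1$ of the segment. So its coordinates are at least $1$ and bounded in terms of $M$, and it ends in $\mathcal B$. The total time is at most $C_M/L^2$, and $|\pi|\le CL$. Taking $L$ large enough, and enlarging $C_M$ independently of $L$, gives all the assertions.
\end{proof}

\end{document}
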